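# Learning Potentials with Free Fermions in Continuous Space without Lieb–Robinson Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bluhm, Lemm, Möbus and Siebert showed that the local averages of an external potential on $\mathbb R^d$ can be learned in parallel from the short-time dynamics of free fermions. Their proof rests on IMS localization and continuum Lieb–Robinson bounds. We give a short proof for the same protocol that needs neither. Each measurement is a two-mode interference experiment, up to an error controlled by a one-particle density, and Sobolev's inequality bounds this density uniformly in the number of particles. The argument needs $\lfloor d/2\rfloor+1$ derivatives of the potential instead of $4(d+1)$, and it lowers the dependence of the total evolution time on the grid size from $\ell^{-4d-10}$ to $\ell^{-4}$. We also give a short derivation of their Coulomb learning theorems.

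## I. Introduction

The goal of Hamiltonian learning is to recover the generator of a quantum evolution from measurements on evolved states. Efficient protocols are known for spin systems [2, 3] and for lattice fermions [4]. In continuous space, a bounded region holds infinitely many modes, and particles can enter it arbitrarily fast. It is therefore unclear whether many regions can be probed at once without disturbing each other.

Bluhm, Lemm, Möbus and Siebert [1] showed that this is possible for free fermions with one-particle Hamiltonian $h=-\Delta+V$. Their main theorem [1, Theorem 1] provides estimators for the averages of $V$ over the boxes of a grid. All their reconstruction results, including those for Coulomb potentials, start from these estimators.

The difficult step is a second-order error bound for the measured probabilities that is uniform in the number of boxes. In [1, Appendix B], a many-body double commutator is localized by two applications of the IMS formula and expanded over pairs of boxes. The terms are then summed using localized gradient estimates and a modified version of the Lieb–Robinson bound of [5]. Later work has adapted the protocol to Lindbladians [6] and established Lieb–Robinson bounds for interacting fermions in one dimension [7]. We know of no other proof of the theorem itself.

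Our proof rests on two observations.

1. The measurement involves just two modes, unless a particle occupies some other mode of the measured region. The two-mode signal can be computed directly.
2. The expected number of such stray particles is controlled by the density $\sum_k|(e^{-ith}-1)f_k|^2$, where the $f_k$ are the prepared orbitals. These have disjoint supports, so they are orthogonal in Sobolev spaces. One application of Sobolev's inequality then bounds the whole sum by $Ct^2$.

No estimate on decay with distance is needed.

The protocol, the first-order coefficient and the statistical step are those of [1]. Using orthogonality to improve on the triangle inequality for densities is a classical idea [8, 9]. Siebert [10] recently used the standard bound $\|(e^{-ith}-1)u\|_{H^n}=O(t)$ for a single orbital, and the control of leakage by a number operator, in order to prove discontinuity of interacting dynamics.

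Section II recalls the protocol and states the theorem. Section III describes the application to Coulomb potentials. The complete proof of the theorem is in Section IV. Appendix A proves the Coulomb result, and Appendix B adds an extension that is not needed for either theorem.

## II. Preliminaries and protocol

Let $V$ be real, and let $h$ be a self-adjoint operator on $L^2(\mathbb R^d)$ that acts as $-\Delta+V$ on the Sobolev space $H^2(\mathbb R^d)$. The many-body Hamiltonian is $H=\mathrm d\Gamma(h)$ on the fermionic Fock space $\mathfrak F$, with vacuum $\Omega$. The annihilation operators $a(u)$ are antilinear in $u$, obey the canonical anticommutation relations, and satisfy
$$
\|a(u)\|=\|u\|,\qquad a(u)e^{-itH}=e^{-itH}a(e^{ith}u). \tag{1}
$$

Divide $[0,L]^d$ into $m^d$ boxes $B_{\mathbf j}=\ell([0,1]^d+\mathbf j)$ of side $\ell=L/m\le1$. Fix an $L^2$-normalized profile $f\in H^2(\mathbb R^d)$ supported in $[0,1]^d$, and set
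$$
f_{\mathbf j}(x)=\ell^{-d/2}f(x/\ell-\mathbf j),\qquad \omega_{\mathbf j}=\langle f_{\mathbf j},Vf_{\mathbf j}\rangle .
$$
Let $\mathfrak J$ be a family of disjoint triples of boxes. For a triple $\mathbf j\in\mathfrak J$ and $\alpha\in\{0,1,2\}$, we write $B^\alpha_{\mathbf j}$, $f^\alpha_{\mathbf j}$ and $\omega^\alpha_{\mathbf j}$ for its boxes, orbitals and local averages.

**State preparation.** For $\alpha<\beta$, put $A^{\alpha\beta}_{\mathbf j}=a(f^\beta_{\mathbf j})a(f^\alpha_{\mathbf j})$ and
$$
\psi^{\alpha\beta}=2^{-|\mathfrak J|/2}\prod_{\mathbf j\in\mathfrak J}\bigl(1+(A^{\alpha\beta}_{\mathbf j})^*\bigr)\Omega .
$$

**Measurement.** Let $W^{\alpha\beta}_{\mathbf j}=\exp\bigl(\tfrac{i\pi}4(A^{\alpha\beta}_{\mathbf j}+(A^{\alpha\beta}_{\mathbf j})^*)\bigr)$. Let $P^{\alpha\beta}_{\mathbf j}$ project onto the states with no particle in $\widetilde B^{\alpha\beta}_{\mathbf j}=B^\alpha_{\mathbf j}\cup B^\beta_{\mathbf j}$. If $|\mathfrak J|=1$, we also allow any larger region $\widetilde B^{\alpha\beta}_{\mathbf j}$, which covers the choice made in [1] for Coulomb potentials.

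**Algorithm 1** (from [1]). For each of the three pairs $\alpha<\beta$, repeat the following $T$ times: prepare $\psi^{\alpha\beta}$, evolve for time $t$, apply all $W^{\alpha\beta}_{\mathbf j}$, and measure all $P^{\alpha\beta}_{\mathbf j}$. Let $\overline Y^{\alpha\beta}_{\mathbf j}$ be the mean of the $T$ outcomes of $P^{\alpha\beta}_{\mathbf j}$. Return
$$
\widehat\omega^\alpha_{\mathbf j}=\sum_{\beta<\gamma}\sigma^\alpha_{\beta\gamma}\,\frac{\overline Y^{\beta\gamma}_{\mathbf j}-\frac12}{t}-\ell^{-2}\|\nabla f\|^2, \tag{2}
$$
where $\sigma^\alpha_{\beta\gamma}=1$ if $\alpha\in\{\beta,\gamma\}$ and $\sigma^\alpha_{\beta\gamma}=-1$ otherwise.

**Theorem 1.** *Let $n=\lfloor d/2\rfloor+1$, and assume one of the following:*

*(a) $|\mathfrak J|=1$, and $\|Vu\|\le M(\|\Delta u\|+\|u\|)$ for all $u\in H^2$;*

*(b) $\mathfrak J$ is arbitrary, $\|V\|_{W^{n,\infty}}\le M$, and $f\in H^{n+2}$.*

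*Then there is $C_*\ge1$, depending only on $d$, $f$ and $M$, such that the following holds for all $\varepsilon,\delta\in(0,1)$. With*
$$
t=\frac{\ell^4\varepsilon}{6C_*},\qquad T=\Bigl\lceil\frac{18}{t^2\varepsilon^2}\ln\frac{6|\mathfrak J|}{\delta}\Bigr\rceil,
$$
*Algorithm 1 achieves $\max_{\mathbf j,\alpha}|\widehat\omega^\alpha_{\mathbf j}-\omega^\alpha_{\mathbf j}|\le\varepsilon$ with probability at least $1-\delta$. Its total evolution time is*
$$
T_{\rm c}=3Tt=O\Bigl(C_*\,\ell^{-4}\varepsilon^{-3}\ln\frac{3|\mathfrak J|}{\delta}\Bigr).
$$
*In case (a), one can take $C_*=9(1+M)^2(1+\|\Delta f\|)^2$.*

**Remark 2** (Comparison with [1]). Since $n\le4(d+1)$, this contains both parts of [1, Theorem 1]. The error estimates there also assume $\ell\le1$, and they use a Schwartz profile in case (b). Equation (2) corrects the sign and centering of the formula printed in [1, Algorithm 1], in agreement with the derivative computed in [1, Appendix B].

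**Remark 3** (Uniformity). For fixed $L$, powers of $|\mathfrak J|\le(L/\ell)^d$ could be absorbed into a factor $\mathrm{poly}(\ell^{-1})$. We do not do this: $C_*$ is independent of $L$, $\ell$ and $\mathfrak J$.

## III. Learning Coulomb potentials

Let $d=3$, and let $f$ be radial about the center of the unit cube. Consider
$$
V(x)=\sum_{k=1}^K\frac{\lambda_k}{|x-y_k|},\qquad 0<\Lambda_*\le|\lambda_k|\le\Lambda^*,
$$
with centers $y_k\in[0,L]^3$ at mutual distance at least $y_*$. The learner knows $\Lambda_*$, $\Lambda^*$, $y_*$ and an upper bound $\bar K$ on the unknown number $K$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $m\ge10$ and*
$$
\ell=\frac Lm\le\min\Bigl\{1,\frac{c\,\Lambda_*y_*}{\bar K\Lambda^*}\Bigr\}.
$$
*Running Algorithm 1 on one triple at a time yields, with probability at least $1-\delta$, the number $K$ and estimators that satisfy $|\widehat\lambda_k-\lambda_k|\le\varepsilon$ and $|\widehat y_k-y_k|\le\varepsilon$ for all $k$, up to relabeling. The total evolution time is*
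$$
T_{\rm c}=O\Bigl(m^3\ell^{-4}(1+\bar K\Lambda^*)^2(1+\Lambda_*^{-1})^3\,\varepsilon^{-3}\ln\frac m\delta\Bigr).
$$

The grid does not depend on $\varepsilon$. For fixed $L$, the smallest admissible $m$ is polynomially bounded in $\bar K,y_*^{-1},\Lambda_*^{-1},\Lambda^*$, so this gives the multi-center result [1, Theorem 6]. The single-center result [1, Theorem 4] is the case $\bar K=1$, where $y_*$ may be taken arbitrarily large.

The proof is in Appendix A. From [1] we take Newton's theorem, the observation that $V^{-2}$ is quadratic for one center, and the idea of iteratively subtracting the other centers. We update charges and positions together in one contraction. This removes the diagonally dominant linear systems and the intermediate length scales, while a threshold replaces the maximum principle.

## IV. Error estimates and proof of Theorem 1

Fix a pair $\alpha<\beta$ and a triple $\mathbf j$, and drop these labels from $\psi,A,W,P,\widetilde B$. Put $\psi_t=e^{-itH}\psi$. The rotations and projections of the other triples are even and act outside $\widetilde B$, so they commute with $W$ and $P$. The outcome for our triple therefore has mean
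$$
p(t)=\langle\psi_t,W^*PW\psi_t\rangle .
$$

List the $2|\mathfrak J|$ orbitals occurring in $\psi$ as $f_1,f_2,\dots$, so that $A=a(f_2)a(f_1)$. Let $\Pi$ be the orthogonal projection onto their span, and define
$$
e_k=\langle f_k,hf_k\rangle,\qquad E=\max_k\|hf_k\|,\qquad \rho_t=\sum_k\bigl|(e^{-ith}-1)f_k\bigr|^2 .
$$
Each $hf_k$ is supported in the same box as $f_k$. Hence
$$
\Pi hf_k=e_kf_k,\qquad\|h\Pi\|\le E. \tag{3}
$$

We need three properties of the initial state:
$$
a(u)\psi=a(\Pi u)\psi,\qquad \|a(u)\psi\|^2=\tfrac12\|\Pi u\|^2,\qquad \langle\psi,A\psi\rangle=\|A\psi\|^2=\tfrac12 . \tag{4}
$$
The first holds because $\psi$ is built from the $f_k$. For the second, note that $\psi$ is the uniform superposition of all configurations in which each pair is full or empty. The vectors $a(f_k)\psi$ thus have squared norm $\frac12$. They are mutually orthogonal, since the partner of $f_k$ is the only unpaired orbital in $a(f_k)\psi$. For the third, write $\psi=2^{-1/2}(1+A^*)\psi'$, where $\psi'$ is the normalized state of the other pairs. Then $A\psi=2^{-1/2}\psi'$.

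**Proposition 5.** *For all $t\in\mathbb R$,*
$$
\Bigl|p(t)-\frac12-\frac t2(e_1+e_2)\Bigr|\le8t^2E^2+\frac12\int_{\widetilde B}\rho_t .
$$

*Proof.* **Step 1: Reduction to two modes.** Let $Q$ project onto the orthogonal complement of $f_1,f_2$ in $L^2(\widetilde B)$. In the factorization
$$
\mathfrak F\cong\mathfrak F(\operatorname{span}\{f_1,f_2\})\otimes\mathfrak F(\operatorname{ran}Q)\otimes\mathfrak F(L^2(\widetilde B^{\,c})),
$$
the rotation $W$ acts on the first factor, and $P$ projects onto the vacuum in the first two. Since $A+A^*$ exchanges $\Omega$ and $A^*\Omega$, we have $W^*\Omega=2^{-1/2}(\Omega-iA^*\Omega)$. Let $R$ project onto this vector in the first factor. Then $W^*PW$ is the product of $R$ and the vacuum projection of the second factor, so
$$
0\le R-W^*PW\le\mathrm d\Gamma(Q).
$$
For an orthonormal basis $(q_r)$ of $\operatorname{ran}Q$, Eqs. (1) and (4) give
$$
\langle\psi_t,\mathrm d\Gamma(Q)\psi_t\rangle=\sum_r\|a(q_r)\psi_t\|^2=\frac12\sum_r\|\Pi e^{ith}q_r\|^2=\frac12\sum_k\|Qe^{-ith}f_k\|^2 .
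$$
As $Qf_k=0$ for every $k$, and $Q\le\mathbf 1_{\widetilde B}$, this is at most $\frac12\int_{\widetilde B}\rho_t$. It remains to compute $\langle\psi_t,R\psi_t\rangle$ up to an error $8\eta$, where $\eta=t^2E^2$.

**Step 2: Each orbital acquires a phase.** Put $g_k=\Pi e^{ith}f_k$. For a unit vector $u\in\operatorname{ran}\Pi$, consider $\varphi(s)=\langle u,(e^{ish}-e^{ise_k})f_k\rangle$. By Eq. (3), we have $\varphi(0)=\varphi'(0)=0$ and
$$
|\varphi''(s)|\le|\langle hu,e^{ish}hf_k\rangle|+e_k^2\le2E^2 .
$$
Taylor's theorem and the supremum over $u$ give
$$
\|g_k-e^{ite_k}f_k\|\le\eta. \tag{5}
$$

**Step 3: The two-mode signal.** Let $N_k=a^*(f_k)a(f_k)$. On the first factor, $A=|\Omega\rangle\langle A^*\Omega|$, $AA^*=(1-N_1)(1-N_2)$ and $A^*A=N_1N_2$. Therefore
$$
R=\tfrac12(AA^*+A^*A+iA-iA^*)=\tfrac12(1-N_1-N_2)+A^*A+\tfrac i2(A-A^*).
$$
By Eqs. (1) and (4), and because annihilation operators anticommute, $A\psi_t=e^{-itH}\xi$ with $\xi=a(g_2)a(g_1)\psi$. It follows that
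$$
\langle\psi_t,R\psi_t\rangle=\tfrac12-\tfrac14\bigl(\|g_1\|^2+\|g_2\|^2\bigr)+\|\xi\|^2-\operatorname{Im}\langle\psi,\xi\rangle .
$$
Put $\theta=t(e_1+e_2)$. Equation (5) gives $\|\xi-e^{-i\theta}A\psi\|\le2\eta$. All vectors involved have norm at most one. By Eqs. (4) and (5), the last three terms thus equal $-\frac12$, $\frac12$ and $\frac12\sin\theta$, up to errors $\eta$, $4\eta$ and $2\eta$. Finally, $\frac12|\sin\theta-\theta|\le\theta^2/4\le\eta$. Altogether,
$$
\bigl|\langle\psi_t,R\psi_t\rangle-\tfrac12-\tfrac\theta2\bigr|\le8\eta .\qquad\square
$$

The next lemma takes the place of the Lieb–Robinson bound.

**Lemma 6.** *Assume (b) and $\ell=1$. Then $\rho_t(x)\le Ct^2$ for all $x\in\mathbb R^d$ and $t\in[0,1]$, where $C$ depends only on $d$, $f$ and $M$.*

*Proof.* The group $e^{is\Delta}$ is unitary on $H^n$, and multiplication by $V$ is bounded on $H^n$ by the Leibniz rule. The Dyson series therefore gives $\|e^{-ish}\|_{H^n\to H^n}\le C$ for $s\in[0,1]$.

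Let $u=\sum_kc_kf_k$. Since $n>d/2$, the space $H^n$ embeds into the bounded continuous functions. From $(e^{-ith}-1)u=-i\int_0^te^{-ish}hu\,ds$ we obtain
$$
\bigl|(e^{-ith}-1)u(x)\bigr|\le Ct\|hu\|_{H^n}\le Ct\|u\|_{H^{n+2}}=Ct\|f\|_{H^{n+2}}\Bigl(\sum_k|c_k|^2\Bigr)^{1/2}.
$$
The equality holds because the $f_k$ are translates of $f$ supported in different boxes. Now fix $x$ and choose $c_k=\overline{(e^{-ith}-1)f_k(x)}$. The inequality becomes $\rho_t(x)\le Ct\,\rho_t(x)^{1/2}$. $\square$

*Proof of Theorem 1.* First let $\ell=1$ and $t\in[0,1]$. In both cases, $E\le(1+M)(1+\|\Delta f\|)$. If $|\mathfrak J|=1$, there are only two orbitals, so $\int_{\mathbb R^d}\rho_t\le2t^2E^2$. Otherwise (b) holds, $\widetilde B$ has volume $2$, and Lemma 6 applies. In either case, the error in Proposition 5 is at most $C_*t^2$.

Dilation reduces a general $\ell\le1$ to $\ell=1$, with time $t/\ell^2$ and potential $\ell^2V(\ell\,\cdot)$. This potential satisfies the same hypothesis with the same $M$. Writing $e^\alpha_{\mathbf j}=\omega^\alpha_{\mathbf j}+\ell^{-2}\|\nabla f\|^2$, we conclude that
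$$
\Bigl|\frac{p^{\alpha\beta}_{\mathbf j}(t)-\frac12}{t}-\frac{e^\alpha_{\mathbf j}+e^\beta_{\mathbf j}}2\Bigr|\le C_*\ell^{-4}t,\qquad 0<t\le\ell^2. \tag{6}
$$
The chosen $t$ lies in this range and makes the right-hand side equal to $\varepsilon/6$.

By Hoeffding's inequality [11], the mean of $T$ independent $\{0,1\}$-valued variables deviates from its expectation by more than $s$ with probability at most $2e^{-2Ts^2}$. Take $s=t\varepsilon/6$ and a union bound over the $3|\mathfrak J|$ means. With probability at least $1-\delta$, every quotient in Eq. (2) is then within $\varepsilon/3$ of $(e^\beta_{\mathbf j}+e^\gamma_{\mathbf j})/2$. Since
$$
\sum_{\beta<\gamma}\sigma^\alpha_{\beta\gamma}\frac{e^\beta_{\mathbf j}+e^\gamma_{\mathbf j}}2=e^\alpha_{\mathbf j},
$$
every estimator has error at most $\varepsilon$. $\square$

## V. Conclusions

The parallel protocol of [1] can be justified without tracking how far any particle travels. Locality of $h$ enters only through the supports of the vectors $hf_k$, and uniformity in the number of particles comes from orthogonality. The argument does rely on the absence of interactions, through Eq. (1). For interacting fermions, many-body propagation bounds such as [7] remain the natural tool.

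## Appendix A: Proofs for Coulomb potentials

### 1. A single center

Given $x_0\in\mathbb R^3$ and an orthonormal basis $u_1,u_2,u_3$, put $q=x_0+4u_1$ and
$$
S=\{q,\ q\pm u_1,\ q+u_2,\ q+u_3\}.
$$
If $|y-x_0|\le2$, every point of $S$ has distance between $1$ and $7$ from $y$. For data $z\in\mathbb R^S$, put $F_x=z_x^{-2}$ and define $\Phi(z)=(\lambda',y')$ by
$$
\lambda'=\operatorname{sgn}(z_q)\sqrt{\frac{2}{F_{q+u_1}-2F_q+F_{q-u_1}}},\qquad
y'=q+\frac12\sum_{i=1}^3\bigl(1-\lambda'^2(F_{q+u_i}-F_q)\bigr)u_i .
$$

**Lemma A.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $|\lambda|\ge1$, $|y-x_0|\le2$, and $\bigl|z_x-\lambda/|x-y|\bigr|\le\zeta\le c_0$ for all $x\in S$. Then $\Phi(z)$ is defined, and*
$$
|\lambda'-\lambda|+|\lambda|\,|y'-y|\le C_0\zeta .
$$

*Proof.* For exact data, $F_x=|x-y|^2/\lambda^2$, and expanding the squares gives $\Phi(z)=(\lambda,y)$. Dividing $z$ by $\lambda$ divides $\lambda'$ by $\lambda$ and leaves $y'$ unchanged. After this rescaling and an isometry, we may assume that $\lambda=1$, $x_0=0$ and $(u_i)$ is the standard basis. The exact data with $|y|\le2$ then form a fixed compact subset of the open set on which $\Phi$ is defined and smooth. Thus $\Phi$ has bounded derivative on a $c_0$-neighborhood of this subset, and the mean value inequality applies. $\square$

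### 2. Several centers

*Proof of Theorem 4.* Take $c=\min\{1/20,\ c_0/7,\ 1/(4C_0)\}$.

**Data.** Hardy's inequality $\bigl\||\cdot-y|^{-1}u\bigr\|\le2\|\nabla u\|$, together with $\|\nabla u\|^2\le\|\Delta u\|\|u\|$, gives hypothesis (a) with $M=\bar K\Lambda^*$. Cover the grid by at most $m^3$ triples. Apply Theorem 1 to each, with failure probability $\delta/m^3$ and precision $\varepsilon_\omega=c\min\{1,\Lambda_*\}\varepsilon$. This takes the stated time. Assume from now on that all runs succeed.

Measure lengths in units of $\ell$ and charges in units of $\Lambda_*$. Then $1\le|\lambda_k|\le\Lambda:=\Lambda^*/\Lambda_*$, and the centers are separated by $s=y_*/\ell$. At each box midpoint $x$ we have an estimate $w_x$ of the local average, with error at most $\nu=\ell\varepsilon_\omega/\Lambda_*$. The assumptions give
$$
\nu\le c,\qquad K\Lambda/s\le c,\qquad s\ge20\Lambda .
$$

By Newton's theorem [12, Theorem 9.7], the mean of $|\cdot-y|^{-1}$ over the sphere of radius $b$ about $x$ is $1/\max\{b,|x-y|\}$. The radial profile is supported in a ball of radius $\frac12$. Hence the local average of $|\cdot-y|^{-1}$ at $x$ is a function $U(|x-y|)$ with
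$$
\min\{2,1/r\}\le U(r)\le1/r .
$$

**Detection.** If $y_k$ is a center nearest to the midpoint $x$, all other centers are at distance at least $s/2$ from $x$. Therefore
$$
\bigl|w_x-\lambda_kU(|x-y_k|)\bigr|\le\nu+2K\Lambda/s\le\tfrac14 . \tag{A1}
$$
Mark $x$ if $|w_x|\ge\frac12$. By Eq. (A1), each marked point lies within $4\Lambda$ of a center. The midpoint of a box containing $y_k$ satisfies $|w_x|\ge|\lambda_k|-\frac14$, so it is marked. Since $s\ge20\Lambda$, two marked points belong to the same center exactly when their distance is at most $8\Lambda$. The marked points thus split into $K$ identifiable clusters.

Let $x_k$ maximize $|w_x|$ in the cluster of $y_k$. Equation (A1) gives $|\lambda_k|U(|x_k-y_k|)\ge|\lambda_k|-\frac12$, and hence $|x_k-y_k|\le2$. Form the set $S_k$ and the map $\Phi_k$ as above, with $x_0=x_k$. Since $m\ge10$, we can choose the $u_i$ as signed coordinate vectors so that $S_k$ consists of grid midpoints.

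**Refinement.** Start from $(\widehat\lambda_k,\widehat y_k)=(0,x_k)$, and update all centers simultaneously by
$$
(\widehat\lambda_k,\widehat y_k)\leftarrow\Phi_k\Biggl(\Bigl(w_x-\sum_{i\ne k}\frac{\widehat\lambda_i}{|x-\widehat y_i|}\Bigr)_{x\in S_k}\Biggr).
$$
Let $D=\max_k\bigl(|\widehat\lambda_k-\lambda_k|+|\lambda_k||\widehat y_k-y_k|\bigr)$. Initially $D\le3\Lambda$. Suppose this bound holds before an update. For $x\in S_k$ and $i\ne k$, both $y_i$ and $\widehat y_i$ are at distance at least $s-7-3\Lambda\ge s/2$ from $x$. Consequently,
$$
\Bigl|\frac{\widehat\lambda_i}{|x-\widehat y_i|}-\frac{\lambda_i}{|x-y_i|}\Bigr|\le\frac{2|\widehat\lambda_i-\lambda_i|}{s}+\frac{4|\lambda_i||\widehat y_i-y_i|}{s^2}\le\frac{2D}{s}.
$$
All centers are at distance at least $1$ from $S_k$, and $U(r)=1/r$ for $r\ge1$. So the input of $\Phi_k$ differs from $\lambda_k/|x-y_k|$ by at most $\zeta=\nu+2KD/s\le7c\le c_0$. By Lemma A.1, the new error satisfies
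$$
D'\le C_0\zeta\le C_0\nu+D/2\le3\Lambda .
$$
The argument can therefore be repeated. After $r$ updates, $D\le2C_0\nu+3\Lambda2^{-r}$, which is at most $3C_0\nu$ after $O(\ln(\Lambda/\nu))$ updates. In the original units, the charge errors are then at most $3C_0\ell\varepsilon_\omega\le\varepsilon$, and the position errors are at most $3C_0\ell^2\varepsilon_\omega/\Lambda_*\le\varepsilon$. $\square$

## Appendix B: Parallel sampling of singular potentials

Proposition 5 does not require a smooth potential. In low dimensions, it can be combined with a second-moment estimate in the spirit of [13] to remove the restriction to a single triple.

**Proposition B.1.** *Let $d\le3$, $f\in H^2$, and $\|Vu\|\le\frac12\|\Delta u\|+M\|u\|$ for all $u\in H^2$. Then the conclusion of Theorem 1 holds for every $\mathfrak J$, with $C_*$ polynomial in $M$.*

*Proof.* The hypothesis is preserved by the dilation to $\ell=1$. It thus suffices to show $\int_B\rho_t\le Ct^2$ for each unit box $B$ and $t\in[0,1]$. All constants below are polynomial in $M$.

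Let $x_0$ be the midpoint of $B$, and let $r$ be its distance to the midpoint of the box of $f_k$. Boundedly many $k$ have $r<4$, and each contributes at most $t^2E^2$. For $r\ge4$, put $w(x)=r^2\chi((x-x_0)/r)^2$. Here $\chi$ is a fixed smooth real function that equals $1$ for $|x|\le\frac14$ and vanishes for $|x|\ge\frac12$. Then $w=r^2$ on $B$ and $wf_k=0$. Moreover, $|\nabla w|\le C\sqrt w$ and $|\Delta w|\le C$, uniformly in $r$.

By the Kato–Rellich theorem, the domain of $h$ is $H^2$, and $u_s=e^{-ish}f_k$ satisfies $\|\Delta u_s\|\le2(E+M)$. Integration by parts gives
$$
\|\sqrt w\,\nabla u_s\|^2=\operatorname{Re}\langle wu_s,-\Delta u_s\rangle+\tfrac12\int(\Delta w)|u_s|^2\le C(1+\|wu_s\|).
$$
Since $[h,w]=-(\Delta w)-2\nabla w\cdot\nabla$, Duhamel's formula and Young's inequality yield
$$
\|wu_t\|\le\int_0^t\|[h,w]u_s\|\,ds\le\int_0^t\bigl(C+\|wu_s\|\bigr)\,ds .
$$
By Grönwall's inequality, $\|wu_t\|\le Ct$. The orbital $f_k$ therefore contributes at most $Ct^2r^{-4}$ to $\int_B\rho_t$, and this is summable over $\mathbb Z^d\setminus\{0\}$ for $d\le3$. $\square$

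By Hardy's inequality, Coulomb potentials satisfy this hypothesis with $M=2(\bar K\Lambda^*)^2$. Two families of disjoint triples cover the grid. Parallel sampling therefore replaces the factor $m^3$ in Theorem 4 by a polynomial in $\bar K\Lambda^*$, so that the total evolution time grows only logarithmically with $L$.
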